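# Algorithms and Undecidability for Discrete Bilevel Fractional Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bilevel programs with linear constraints in which the leader's variables are integers without upper bounds, and the follower maximizes the smallest of several ratios of affine functions of both players' variables. With one ratio, the problem reduces to linear integer arithmetic. With several, solvability depends on the follower's domain and on how ties are broken. For general integer followers we prove that the optimistic and pessimistic problems are both undecidable, even with three lower-level variables. For binary followers we give a finite algorithm for the pessimistic problem. It rests on a flatness theorem for open polyhedra whose coefficients depend affinely on one real parameter. In contrast, any algorithm for the optimistic problem with one binary lower-level variable would make Roth's theorem on Diophantine approximation effective. We do not determine whether that case is decidable. Both binary cases are undecidable if the leader also has continuous variables.

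**Keywords:** Bilevel Programming; Integer Programming; Fractional Programming; Undecidability

## 1 Introduction

In a bilevel program a *leader* commits to a decision, and a *follower* then solves an optimization problem whose data depend on it. Followers often care about ratios, such as output per unit of cost. A follower that must keep several ratios high maximizes the smallest one, which is the objective of generalized fractional programming [6].

Zhang and Özaltın [22] solve discrete bilevel linear programs by computing a value function for the follower's response and searching over binary decisions of the leader. They treat binary and general integer followers separately, and they close by proposing extensions to mixed-integer variables and to fractional objectives. If all variables are bounded integers, enumeration shows that an exact method exists. For linear objectives, an exact method also exists without bounds on the leader's variables. We ask whether this remains true for fractional objectives. Table 1 gives our answer.

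Table 1: Results when the leader's variables have no upper bounds.

| Ratios | Leader | Follower | Optimistic | Pessimistic |
|---|---|---|---|---|
| one | integer | binary or integer | solvable (Prop. 1) | solvable (Prop. 1) |
| several | integer | binary | an algorithm would make Roth's theorem effective (Thm. 3) | solvable (Thm. 2) |
| several | integer | integer | undecidable (Thm. 4) | undecidable (Thm. 4) |
| several | mixed-integer | binary | undecidable (Thm. 5) | undecidable (Thm. 5) |

Pure integer bilevel linear programs are solvable in polynomial time in fixed dimension [13]. Their representability and complexity are studied in [1, 19]. Calvete and Galé [5] consider continuous followers with one ratio, and Tanınmış et al. [20] consider integer followers with a quadratic objective.

The work closest to ours concerns arithmetic with few nonlinearities. Jeroslow [11] showed that integer programming with quadratic constraints is undecidable. Linear systems whose coefficients depend polynomially on one *integer* parameter are decidable [3, 10]. Hieronymi et al. [9] study linear integer arithmetic with multiplication by a *fixed* algebraic number. For nonquadratic irrationals, they prove undecidability with four quantifier blocks.

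Our setting differs from these because all nonlinearity passes through one *unknown real* number, the follower's optimal value. We show that strict linear inequalities in such a number can be decided over the integers. Weak inequalities, which arise from optimistic tie-breaking, can express Roth's inequality. One further condition, which an integer follower can check, yields all of arithmetic. Our algorithm branches on hyperplanes in the manner of Lenstra [14] and Khachiyan and Porkolab [12], although the sets involved are not convex.

Section 2 states the model and settles the case of one ratio. Section 3 proves the flatness theorem. Sections 4 and 5 treat binary and general integer followers, respectively. Section 6 lists what remains open.

## 2 Model formulation

We study the fractional bilevel program

$$(FBP):\quad \max\ c^Tx+d^Ty \tag{1a}$$

$$\text{subject to}\quad Hx\le h,\quad x\in\mathbb Z_+^{n_1}, \tag{1b}$$

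$$y\in R(x)=\operatorname{argmax}\{f(x,y)\mid y\in S(x)\}, \tag{1c}$$

where

$$S(x)=\{y\in\mathbb Y\mid Ay\le b-Bx\},\qquad f(x,y)=\min_{1\le k\le K}\frac{N_k(x,y)}{D_k(x,y)}.$$

The set $\mathbb Y$ is $\mathbb B^{n_2}$ or $\mathbb Z_+^{n_2}$. The functions $N_k$ and $D_k$ are affine, and all data are integers. A decision $x$ is *feasible* if it satisfies (1b) and $S(x)\neq\emptyset$. For feasible $x$, we assume that $S(x)$ is finite and that $D_k(x,y)>0$ for $y\in S(x)$. When $\mathbb Y=\mathbb Z_+^{n_2}$, adding lower-level copies of $x$ lets the leader act only through right-hand sides, as in [22].

The *optimistic* and *pessimistic* value functions are

$$\phi^o(x)=\max_{y\in R(x)}d^Ty,\qquad \phi^p(x)=\min_{y\in R(x)}d^Ty.$$

The leader maximizes $c^Tx+\phi(x)$, where $\phi$ is one of these. To *solve* the problem is to return an optimal $x$, or to report infeasibility or unboundedness. The *threshold problem* asks whether some feasible $x$ has $c^Tx+\phi(x)\ge0$.

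Two classical facts settle the case of one ratio.

**Proposition 1.** *If $K=1$, both formulations can be solved by a finite algorithm.*

*Proof.* Include any binary bounds among the rows of $A$. By Graver [8], one can compute a finite set $\mathcal G\subset\mathbb Z^{n_2}$ with the following property. For every right-hand side and linear objective, each feasible nonoptimal $y$ has a feasible improving step in $\mathcal G$.

Let $t$ and $s$ be the coefficient vectors of $y$ in $N_1$ and $D_1$. A point $y\in S(x)$ lies in $R(x)$ exactly when it maximizes the linear objective $t-f(x,y)s$ over $S(x)$ [7]. This means that

$$(t^Tg)\,D_1(x,y)\le (s^Tg)\,N_1(x,y)\quad\text{for all } g\in\mathcal G \text{ with } y+g\in S(x).$$

These inequalities are linear. Feasibility, unboundedness and optimality are therefore statements of Presburger arithmetic, which is decidable. □

## 3 Integer points in a pencil of polyhedra

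A *pencil system* is a finite list of inequalities on functions

$$r_i(\lambda,x)=p_i(x)-\lambda q_i(x),$$

where $p_i$ and $q_i$ are rational affine functions on $\mathbb R^n$ and $\lambda$ is a real unknown. The system is *strict* if it reads $r_i>0$, and *closed* if it reads $r_i\ge0$. It is *pointed* if the linear parts of those $p_i$ with $q_i=0$ have rank $n$.

For a strict system, put

$$P_\lambda=\{x\in\mathbb R^n\mid r_i(\lambda,x)>0\text{ for all }i\},\qquad \mathcal P=\bigcup_{\lambda\in\mathbb R}P_\lambda.$$

A *slab* is a set $\{x\mid |w^Tx|\le C\}$ with $w\in\mathbb Z^n\setminus\{0\}$.

**Theorem 1** (*Flatness*)**.** *For a pointed strict pencil system with $n\ge1$, exactly one of the following holds.*

*(a) $\mathcal P$ is contained in finitely many slabs.*

*(b) No finite union of slabs contains $\mathcal P\cap\mathbb Z^n$.*

*An algorithm decides which holds, and returns the slabs in case (a).*

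### 3.1 Cells and bounded directions

Consider the coefficient matrix of the $r_i$, including their constant terms. Delete from the $\lambda$-axis the real roots of all its minors that are not identically zero. We call the remaining open intervals *cells*. Since the inequalities are strict, every point of $\mathcal P$ lies in $P_\lambda$ for some $\lambda$ in a cell.

All minors have constant sign on a cell $J$. By Cramer's rule, the polyhedron $\{x\mid r_i(\lambda,x)\ge0\text{ for all }i\}$ has vertices $v(\lambda)$ and extreme rays $e(\lambda)$ given by the same formulas throughout $J$. The vertices are rational functions without poles in $J$. The rays are polynomials of degree less than $n$. The incidences are also constant, so $P_\lambda$ is empty for all $\lambda\in J$ or for none. We discard the cells on which it is empty.

Let $\alpha$ be an end of $J$, so that $\alpha$ is algebraic or $\pm\infty$. A vector $w\in\mathbb Q^n$ is *bounded at $\alpha$* if $\sup_{x\in P_\lambda}|w^Tx|$ stays bounded as $\lambda\to\alpha$ in $J$. Equivalently, $w^Te$ vanishes identically for each ray, and $w^Tv$ has no pole at $\alpha$ for each vertex. At a finite end, the last condition asks that a power of the minimal polynomial of $\alpha$ divide the numerator. At an infinite end, it bounds the numerator's degree. These conditions are linear over $\mathbb Q$, so we can decide whether some $w\ne0$ is bounded at $\alpha$.

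Such a $w$ is bounded on the whole part of $J$ between $\alpha$ and any chosen rational point of $J$. An explicit bound can be computed by real algebraic methods [2]. Hence, if every end of every remaining cell has a nonzero bounded vector, we obtain (a) with two slabs per cell.

For the rest of this section, **fix an end $\alpha$ at which no nonzero rational vector is bounded**. It remains to prove (b).

If $\alpha=-\infty$, substitute $\lambda=-\lambda'$. If $\alpha$ is rational, substitute $\lambda=\alpha\pm1/\lambda'$ and multiply each $r_i$ by $\lambda'$. Either substitution gives a strict pencil system with the same polyhedra and with end $+\infty$. After rescaling, the rays are again polynomials of degree less than $n$. Thus there are only two cases, and we define $\omega$ accordingly:

$$\alpha=+\infty,\quad \omega=\lambda;\qquad\qquad \alpha\text{ irrational},\quad \omega=1/|\lambda-\alpha|.$$

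A rational function of $\lambda$ expands in descending powers of $\omega$. It has a pole at $\alpha$ exactly when a positive power occurs.

### 3.2 A curve of solutions

The first lemma shows that the slacks cannot be forced to vanish. It relies on strictness.

**Lemma 1.** *There are $\xi^0\in\mathbb Q(\lambda)^n$ and $\eta>0$ such that $r_i(\lambda,\xi^0(\lambda))\ge\eta$ for all $i$ and all $\lambda\in J$ near $\alpha$.*

*Proof.* Order the field $\mathbb Q(\lambda)$ by the sign near $\alpha$ in $J$. Linear programming duality holds over every ordered field. Let $(\xi^0,\tau^*)$ solve

$$\max\{\tau\mid \tau\le1,\ r_i(\lambda,x)\ge\tau\text{ for all }i\}$$

over this field. The average of the vertices plus the sum of the rays lies in $P_\lambda$, so $\tau^*>0$. We are done unless $\tau^*\to0$, in which case $\tau^*=O(1/\omega)$.

In that case, duality gives $y_i\in\mathbb Q(\lambda)$ with $y_i\ge0$, $\sum_iy_i=1$ and

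$$\sum_i y_i\,r_i(\lambda,x)=\tau^*\quad\text{for all }x. \tag{2}$$

Let $\bar y_i$ be the limit of $y_i$, and put $I=\{i\mid\bar y_i>0\}\ne\emptyset$. Then

$$0<r_i(\lambda,x)\le\tau^*/y_i=O(1/\omega)\quad\text{for } i\in I,\text{ uniformly in } x\in P_\lambda. \tag{3}$$

Suppose that $\alpha=+\infty$. The $\bar y_i$ are rational. Dividing (2) by $\lambda$ and taking limits gives $\sum_i\bar y_iq_i=0$. Hence $\sum_i\bar y_ir_i=\sum_i\bar y_ip_i$ is a rational affine function of $x$ alone. By (3), it is positive and $O(1/\omega)$ on $P_\lambda$, so it is not constant. Its linear part is a nonzero bounded vector, a contradiction.

Now suppose that $\alpha$ is irrational, with minimal polynomial $g$ of degree $m\ge2$. We have $\bar y_i\in\mathbb Q(\alpha)$, and (2) gives $\sum_{i\in I}\bar y_i(p_i-\alpha q_i)=0$. For $\vartheta\in\mathbb Q(\alpha)$, write $\vartheta\bar y_i=Y_i^\vartheta(\alpha)$, where $Y_i^\vartheta\in\mathbb Q[X]$ has degree less than $m$. A rational polynomial of degree at most $m$ that vanishes at $\alpha$ is a constant multiple of $g$. Therefore

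$$\sum_{i\in I}Y_i^\vartheta(\lambda)\,r_i(\lambda,x)=g(\lambda)\,F_\vartheta(x), \tag{4}$$

where $F_\vartheta$ is a rational affine function that depends $\mathbb Q$-linearly on $\vartheta$.

The root $\alpha$ is simple, so $|g(\lambda)|$ has exact order $1/\omega$. By (3) and (4), $F_\vartheta$ is bounded on $P_\lambda$ near $\alpha$. It must therefore be constant. The $\mathbb Q$-linear map $\vartheta\mapsto F_\vartheta$ from $\mathbb Q(\alpha)$ to $\mathbb Q$ has a nonzero kernel because $m\ge2$. Choose $\vartheta>0$ in the kernel. Near $\alpha$, the left side of (4) is positive on $P_\lambda$, while the right side is zero. This is again a contradiction. □

**Lemma 2.** *There are an integer $L\ge2$ and a vector $\xi(s)$ of rational functions of $s$ with the following properties, where $\lambda\in J$ is determined by $\omega=s^L$.*

*(i) $r_i(\lambda,\xi(s))\ge\eta/2$ for all $i$ and all large $s$.*

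*(ii) For every nonzero $w\in\mathbb Q^n$, the expansion of $w^T\xi(s)$ contains a positive power of $s$.*

*The coefficients of $\xi$ are real, and they are rational if $\alpha=+\infty$.*

*Proof.* Let $b_1,\dots,b_{L-1}$ list the vectors $v-\xi^0$ for all vertices $v$, and the vectors $\omega^ne$ for all rays $e$. Put $b_0=\xi^0$ and

$$\xi(s)=\sum_{k=0}^{L-1}s^{-k}b_k.$$

For large $s$, this is a convex combination of $\xi^0$ and the vertices, plus a recession direction. The weight of $\xi^0$ tends to one, which proves (i).

Let $w\ne0$. As $w$ is not bounded at $\alpha$, either some $w^Tv$ has a pole or some $w^Te$ is a nonzero polynomial of degree less than $n$. In both cases some $w^Tb_k$ has a pole. Then $s^{-k}w^Tb_k$ contains a power of $s$ with exponent at least $L-k\ge1$. All exponents in the $k$-th summand are congruent to $-k$ modulo $L$, so different summands cannot cancel. □

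### 3.3 Rounding the curve

**Lemma 3.** *If $\alpha$ is irrational, then (b) holds.*

*Proof.* Write $\xi(s)=\pi(s)+o(1)$, where $\pi$ is a vector of polynomials. By Lemma 2, $w^T\pi$ is nonconstant for each nonzero $w\in\mathbb Z^n$. Weyl's theorem [21] states that such a curve, with $s$ real, is equidistributed modulo $\mathbb Z^n$.

Hence, for every $\delta>0$, there are arbitrarily large $s$ for which $\xi(s)$ is within $\delta$ of an integer point $x$. Since $\lambda$ stays bounded, Lemma 2(i) gives $x\in P_\lambda$ when $\delta$ is small. By Lemma 2(ii), these points eventually leave every slab. □

When $\lambda\to\infty$, rounding errors are multiplied by $\lambda$, and this argument fails. Instead we adjust $\lambda$ by nested intervals, a device familiar from Mills [17].

**Lemma 4.** *If $\alpha=+\infty$, then (b) holds.*

*Proof.* Expand $\xi(s)=\sum_{j\le\ell}a_js^j$, where $a_j\in\mathbb Q^n$ and $\ell\ge L$. Deleting the terms with $j<-L$ changes each slack by $O(1/s)$, so we may assume that there are none. Write

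$$q_i(\xi(s))=\sum_jq_{ij}s^j,\qquad r_i(s^L,\xi(s))=\sum_jr_{ij}s^j.$$

By Lemma 2(i), the second sum has nonnegative degree and a positive leading coefficient.

We replace the powers $s^j$ by nearby numbers. For any real $\lambda$ and $T_{-L},\dots,T_{\ell+L}$ with $T_0=1$, the point $x=\sum_{j=-L}^{\ell}a_jT_j$ satisfies

$$r_i(\lambda,x)=\sum_jr_{ij}T_j+\sum_{j=-L}^{\ell}q_{ij}\,(T_{j+L}-\lambda T_j).$$

Consequently there is a constant $\delta\in(0,1/2]$ such that $x\in P_\lambda$ for all large $s$, provided that

$$T_j\sim s^j\ \text{ for all } j,\qquad |T_{j+L}-\lambda T_j|\le2\delta\ \text{ for } -L\le j\le\ell. \tag{5}$$

We now arrange (5) with $x$ integral.

By Lemma 2(ii), the rational matrix $C=(a_1,\dots,a_\ell)$ has rank $n$. Choose a rational matrix $C^+$ with $CC^+=I$, and a positive integer $M$ with $MC$ integral. Define $\tau=(\tau_1,\dots,\tau_\ell)=-C^+a_0$, and set $\tau_j=0$ for $j>\ell$.

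Put $U_0=1$. For $1\le j<L$, choose $U_j\in\tau_j+M\mathbb Z$ within $M$ of $s^j$. Define

$$\gamma=(\gamma_1,\dots,\gamma_\ell)=-C^+\sum_{j=-L}^{-1}a_jU_{j+L},$$

and set $\gamma_j=0$ for $j=0$ and for $j>\ell$. Note that $\gamma=O(s^{L-1})$.

Start with the interval $I_{-1}=[s^L,s^L+2M]$. For $j=0,\dots,\ell$, suppose that $U_j\,|I_{j-1}|\ge2M$. The map $\lambda\mapsto\lambda U_j+\gamma_j$ sends $I_{j-1}$ onto an interval of length at least $M+2\delta$. This image contains $[U_{j+L}-\delta,\,U_{j+L}+\delta]$ for some $U_{j+L}\in\tau_{j+L}+M\mathbb Z$. Let $I_j\subseteq I_{j-1}$ be the preimage of that interval. Inductively $U_{j+L}\sim s^{j+L}$, and

$$U_{j+1}|I_j|=2\delta\,U_{j+1}/U_j\sim2\delta s.$$

Thus the construction can continue when $s$ is large.

Take $\lambda\in I_\ell$, and set

$$T_j=U_{j+L}/\lambda\quad(j<0),\qquad T_j=U_j+\gamma_j/\lambda\quad(j\ge0).$$

Then $T_0=1$ and $T_j\sim s^j$. The difference $|T_{j+L}-\lambda T_j|$ is $O(1/s)$ for $j<0$, and at most $\delta+O(1/s)$ for $j\ge0$. Hence (5) holds.

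By the choice of $\gamma$, all terms of $x$ that contain $1/\lambda$ cancel. With $U=(U_1,\dots,U_\ell)$, we obtain

$$x=a_0+CU=C(U-\tau)\in\mathbb Z^n.$$

Since $U_j\sim s^j$ and $C$ has rank $n$, these points eventually leave every slab. □

Section 3.1 and Lemmas 3 and 4 together prove Theorem 1.

## 4 Binary followers

In this section $\mathbb Y=\mathbb B^{n_2}$.

### 4.1 An algorithm for the pessimistic problem

**Lemma 5.** *Let $x$ satisfy (1b), and let $z\in\mathbb Z$. Then $x$ is feasible with $c^Tx+\phi^p(x)\ge z$ if and only if there are $y\in S(x)$ and $\lambda\in\mathbb R$ such that*

$$N_k(x,y)>\lambda D_k(x,y)\quad\text{for all }k,$$

*and every $y'\in\mathbb B^{n_2}$ satisfies at least one of the following.*

*(i) Some row of $Ay'\le b-Bx$ is violated.*

*(ii) $c^Tx+d^Ty'\ge z$.*

*(iii) $N_k(x,y')<\lambda D_k(x,y')$ for some $k$.*

*Proof.* For necessity, take $y\in R(x)$. Take $\lambda$ below the follower's optimal value and above all its nonoptimal values. Infeasible, optimal and nonoptimal points $y'$ then satisfy (i), (ii) and (iii), respectively.

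For sufficiency, the follower's optimal value exceeds $\lambda$. An optimal $y'$ therefore satisfies neither (i) nor (iii), so it satisfies (ii). □

Fix $y$, and for each $y'$ fix one alternative together with its row or ratio. An inequality $p\ge0$ between integers can be written as $p+1>0$. Lemma 5 thus gives finitely many strict pencil systems in $(x,z)$. They are pointed once we include $x\ge0$ and a lower bound on $z$.

**Algorithm 1.** *A branching algorithm for the pessimistic FBP with a binary follower.*

**Step 0:** (Initialization) Find a feasible $x^0$ by integer linear programming. If there is none, report infeasibility. Set $z^0=z^*=c^Tx^0+\phi^p(x^0)$. Let $\mathcal F$ be the list of systems from Lemma 5, each with (1b) and $z\ge z^0$ added.

**Step 1:** (Selection) If $\mathcal F$ is empty, enumerate decisions $x$ until a feasible one has value $z^*$, and return it. Otherwise remove a system from $\mathcal F$.

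**Step 2:** (Leaf) If the system has no integer variables, test whether some $\lambda$ satisfies it. If so, set $z^*\leftarrow\max\{z^*,z\}$. In either event, go to Step 1. If it has integer variables, go to Step 3.

**Step 3:** (Flatness test) Apply Theorem 1. In case (a), go to Step 4. In case (b), report unboundedness if $z$ is a nonconstant function of the current variables. Otherwise set $z^*\leftarrow\max\{z^*,z\}$ and go to Step 1.

**Step 4:** (Branching) For each slab $|w^Tx|\le C$ in the current variables and each integer $k$ with $|k|\le C$, consider the integer solutions of $w^Tx=k$. If there are any, parametrize them affinely with one variable fewer. Substitute into the system and into $z$, and add the result to $\mathcal F$. Go to Step 1.

**Theorem 2.** *Algorithm 1 solves the pessimistic FBP with an integer leader and a binary follower in finitely many steps.*

*Proof.* Restriction to a hyperplane preserves pointedness. Step 4 preserves the integer solutions, creates finitely many systems, and lowers the dimension. The search tree is therefore finite.

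In case (b) the system has integer solutions, and every nonconstant affine function is unbounded on them. Since $z\ge z^0$, a nonconstant $z$ is unbounded above. If this never occurs, then $z^*$ ends as the largest value of $z$ over all integer solutions. By Lemma 5, it is the optimal value. □

### 4.2 The optimistic problem and Roth's theorem

Optimistic tie-breaking allows the leader to enforce weak inequalities, and hence equations.

**Lemma 6.** *Consider a closed pencil system $p_i(x)\ge\lambda q_i(x)$ with integer coefficients. Deciding whether it has a solution with $x\in\mathbb Z_+^n$ and rational $\lambda\ge0$ reduces to the optimistic threshold problem with one binary lower-level variable.*

*Proof.* Add upper-level variables $\mu,\nu$ with $\nu\ge1$ and $\nu+q_i(x)\ge1$. The leader maximizes $-y_0$. The follower chooses $y_0\in\{0,1\}$ to maximize the smallest of the ratios

$$\frac{\mu}{\nu},\qquad \frac{\mu+p_i(x)+y_0}{\nu+q_i(x)}.$$

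Put $\lambda=\mu/\nu$. If $p_i\ge\lambda q_i$ for all $i$, both responses have value $\lambda$. Otherwise $y_0=0$ has value less than $\lambda$, and $y_0=1$ is strictly better. Every rational $\lambda\ge0$ can be written as $\mu/\nu$ with $\nu$ large enough to satisfy the added constraints. □

Roth's theorem [18] states that, for a real algebraic irrational $\alpha$, any $\kappa>2$ and any $C>0$, only finitely many rationals $v/u$ satisfy $|\alpha-v/u|\le Cu^{-\kappa}$. The proof is ineffective [4]. To our knowledge, no algorithm is known that finds these rationals for arbitrary $\alpha$ and $\kappa$.

**Theorem 3.** *Suppose that an algorithm decides the optimistic threshold problem with an integer leader and one binary lower-level variable. Then there is an algorithm that, given a real algebraic irrational $\alpha$ and a rational $\kappa>2$, lists all integer pairs $(u,v)$ with $u\ge1$ and $|\alpha-v/u|\le u^{-\kappa}$.*

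*Proof.* By adding an integer, assume that $\alpha>1$. Write $\kappa=j/k$, and let $g\in\mathbb Z[X]$ be the minimal polynomial of $\alpha$. Put $\ell=\max\{j,k\deg g\}$ and $g^k=\sum_{i=0}^\ell\gamma_iX^i$.

Compute a closed rational interval $I_0\subset(1,\infty)$ that contains $\alpha$ and no other root of $g$. Compute an integer $C_1$ with $|g(\lambda)|^k\le C_1|\lambda-\alpha|^k$ on $I_0$. For a closed rational interval $I\subseteq I_0$ containing $\alpha$, consider the conditions

$$\lambda\in I,\quad x_0\ge1,\quad x_{i+1}=\lambda x_i\ \ (0\le i<j),\quad |x_{i+1}-\lambda x_i|\le1\ \ (j\le i<\ell). \tag{6}$$

They imply $|x_i-\lambda^ix_0|\le\ell(\max I_0)^\ell$. Hence we can compute an integer $C_0$, independent of $I$, such that (6) implies

$$\Big|\sum_i\gamma_ix_i-g(\lambda)^kx_0\Big|\le C_0.$$

Let $\Sigma(I)$ consist of (6) and $|\sum_i\gamma_ix_i|\le C_0+C_1$. This is a closed pencil system, and $\lambda=x_1/x_0$ is rational in each integer solution. Lemma 6 lets us test its solvability.

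Suppose that $\lambda=v/u\in I$ and $|\alpha-\lambda|\le u^{-\kappa}$. Set $x_0=u^j$ and $x_{i+1}=\lfloor\lambda x_i\rfloor$. Then (6) holds and $|g(\lambda)|^kx_0\le C_1$, so $\Sigma(I)$ is solvable.

Conversely, take a solution of $\Sigma(I)$, with $\lambda=v/u$ in lowest terms. Since $x_j=\lambda^jx_0$ is an integer, $u^j$ divides $x_0$. Therefore

$$|g(\lambda)|^ku^j\le2C_0+C_1.$$

On $I_0$, the ratio $|g(\lambda)|/|\lambda-\alpha|$ is bounded away from zero. By Roth's theorem, only finitely many $\lambda$ satisfy this inequality. Thus $\Sigma(I)$ is unsolvable for every sufficiently short $I$.

Shrink $I$ until the test reports unsolvability, and let $\delta>0$ be the distance from $\alpha$ to the ends of $I$. Every desired pair has $v/u\notin I$, so $u^{-\kappa}\ge\delta$. This bounds $u$, and enumeration completes the list. □

## 5 General integer followers

By the Davis–Putnam–Robinson–Matiyasevich theorem [16], there is a fixed polynomial equation with a parameter $a$ whose solvability in nonnegative integers is undecidable. Introduce unknowns for its subexpressions. We obtain a fixed system $E$ of equations that are linear in unknowns $\chi_1,\dots,\chi_n\in\mathbb Z_+$ and in their products $\chi_i\chi_j$. The parameter $a$ appears only as the right-hand side of one equation.

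We replace each product by a variable $\pi_{ij}$. Our task is to force $\pi_{ij}=\chi_i\chi_j$ using one real number.

### 5.1 Multiplication from one real parameter

The construction takes $\lambda=T+\theta$ with $T$ an integer and $\theta$ tiny. Small numbers can then be multiplied by $T$, while the fractional part tests divisibility by $1/\theta$. We store the unknowns as digits, as in Kronecker substitution.

All variables other than $\lambda$ are nonnegative integers, and $\theta$ abbreviates $\lambda-T$. The variable $u$ will be close to $1/\theta$. Define the conditions

$$\operatorname{Mul}(z,z'):\quad 4z\le u,\quad |\lambda z-z'|\le\tfrac12,$$

$$\operatorname{Div}(z,z'):\quad |\lambda z-z'|\le\theta.$$

Let $\Sigma$ be the following closed pencil system, where $W$ abbreviates $T^3$.

1. The equations $E$ in $\chi$ and $\pi$, together with $T\ge10$, $u\ge1$, $\chi_i\le T$ and $\pi_{ij}\le T^2$.
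2. The equations
$$u=W^{n+1}+\sum_{i=1}^n\chi_iW^i,\qquad w_j=\chi_jW^{n+1}+\sum_{i=1}^n\pi_{ij}W^i\quad(1\le j\le n). \tag{7}$$
3. The inequalities $0\le\theta\le\frac18$ and $\frac14\le\lambda z_0-z_0'\le\frac34$.
4. The conditions $\operatorname{Div}(u,v)$ and $\operatorname{Div}(w_j,v_j)$ for $1\le j\le n$.

Here $T^2$ and the right sides of (7) are evaluated by Horner's rule in base $T$. Each multiplication $z\mapsto Tz$ is replaced by a new variable $z'$ and the condition $\operatorname{Mul}(z,z')$.

**Lemma 7.** *Let $\chi$ solve $E$ with $\pi_{ij}=\chi_i\chi_j$. For every even $T\ge10+4\max_i\chi_i$, this solution extends to a solution of $\Sigma$ with $\lambda=T+1/u$, in which every inequality involving $\lambda$ is strict.*

*Proof.* Perform all multiplications by $T$ exactly, so that $w_j=\chi_ju$. Every input $z$ of a multiplication satisfies

$$z\le\max\{u,w_1,\dots,w_n\}/T\le u/4.$$

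Hence $|\lambda z-Tz|=z/u\le1/4$.

The number $u$ is even and exceeds $8$. Taking $z_0=u/2$ and $z_0'=Tz_0$ gives $\lambda z_0-z_0'=1/2$. Finally, $v=\lambda u$ and $v_j=\lambda w_j$ are integers, and $\theta>0$. □

**Lemma 8.** *Every solution of $\Sigma$ with $\theta u\le5/4$ satisfies $\pi_{ij}=\chi_i\chi_j$ for all $i,j$.*

*Proof.* Item 3 excludes integer $\lambda$, so $\theta>0$. In each condition $\operatorname{Mul}(z,z')$ we have $\theta z\le5/16$. Hence $|Tz-z'|\le13/16$, and $z'=Tz$. Thus (7) and the bounds $\pi_{ij}\le T^2$ hold as written.

Put $S=1/\theta\ge4u/5$. The condition $\operatorname{Div}(z,z')$ says that $|z-kS|\le1$ for the integer $k=z'-Tz$. For $z=u\ge1000$, this forces $k=1$. Therefore $|u-S|\le1$.

For $z=w_j$, we obtain an integer $k_j\ge0$ with $|w_j-k_jS|\le1$. By (7), $w_j+1\le(T+1)u$, so $k_j\le\frac54(T+1)\le2T$. It follows that

$$|w_j-k_ju|\le1+k_j<W.$$

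The left side is a multiple of $W$, so $w_j=k_ju$.

The coefficients of $k_ju$ in base $W$ are $k_j$ and $k_j\chi_i\le2T^2<W$. Comparing digits with (7) gives $k_j=\chi_j$ and $\pi_{ij}=\chi_i\chi_j$. □

### 5.2 The follower's problem

The remaining hypothesis $\theta u\le5/4$ is enforced by letting the follower search for a violation.

**Theorem 4.** *The threshold problem with an integer leader and a general integer follower is undecidable, in both the optimistic and the pessimistic formulation. This holds with three lower-level variables, and with all data fixed except the right-hand side of one upper-level equation.*

*Proof.* Let $x$ collect the integer variables of $\Sigma$. The conditions that do not involve $\lambda$ become upper-level constraints. After clearing denominators, write the others as

$$p_i(x)\ge\lambda q_i(x),\qquad 1\le i\le m.$$

Add upper-level variables $\mu,\nu$ with $\nu\ge u+1$ and $\nu+q_i(x)\ge1$.

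The leader maximizes $-y_0$. The follower chooses nonnegative integers with $y_0\le1$, $2y_1\le u$ and $y_2\le v$. It maximizes the smallest of the ratios

$$f_0=\frac{8\mu+1+y_0}{8\nu},\qquad f_i=\frac{\mu+p_i+y_0}{\nu+q_i}\quad(1\le i\le m),$$

$$g_1=\frac{\mu+y_2+1-y_0}{\nu+y_1},\qquad g_2=\frac{\mu-2y_2+2-y_0}{\nu-2y_1}.$$

All denominators are positive. At $y=0$ we have $g_1,g_2\ge f_0$. Hence the best value attainable with $y_0=0$ is

$$\lambda^*=\min_{0\le i\le m}f_i(x,0).$$

For any real $\lambda$, put $r=\lambda\nu-\mu$. A response with $y_0=1$ has $g_1,g_2>\lambda$ exactly when

$$r<y_2-\lambda y_1<\frac{1-r}{2}. \tag{8}$$

We prove two implications, which together cover both formulations.

*i) If the Diophantine system is solvable, then for some leader decision every optimal response has $y_0=0$.*

Take $x$ and $\lambda=T+1/u$ from Lemma 7. Let $(\mu,\nu)$ be a sufficiently large multiple of $(Tu+1,u)$, so that $r=0$. The strict inequalities in Lemma 7 give $\lambda^*>\lambda$.

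Since $0\le y_1/u\le1/2$, the fractional part of $y_2-\lambda y_1$ lies in $\{0\}\cup[1/2,1)$. Thus (8) always fails, and every response with $y_0=1$ has value at most $\lambda$.

*ii) If some optimal response has $y_0=0$, then the Diophantine system is solvable.*

Put $\lambda=\lambda^*$, which is now the follower's optimal value. Setting $y_0=1$ makes every $f_i$ strictly larger than $\lambda$. Hence no feasible $(y_1,y_2)$ satisfies (8).

Testing $(y_1,y_2)=(0,0)$ gives $r\ge0$. The inequality $f_0(x,0)\ge\lambda$ gives $r\le1/8$. The inequalities $f_i(x,0)\ge\lambda$ give $p_i-\lambda q_i\ge r\ge0$. Therefore $(x,\lambda)$ solves $\Sigma$, and no feasible pair has

$$\tfrac18<y_2-\lambda y_1<\tfrac7{16}. \tag{9}$$

Suppose that $\theta\lfloor u/2\rfloor>9/16$. Let $y_1$ be the least integer with $\theta y_1>9/16$, and put $y_2=Ty_1+1$. This pair is feasible, because

$$v\ge\lambda u-\theta\ge Tu\ge y_2.$$

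Since $\theta\le1/8$, we have $y_2-\lambda y_1=1-\theta y_1\in[5/16,7/16)$. So the pair satisfies (9), a contradiction.

Consequently $\theta u\le9/8+\theta\le5/4$, and Lemma 8 shows that $\chi$ solves the Diophantine system. □

For these instances both value functions can be evaluated in polynomial time, by binary search and Lenstra's algorithm [14]. The undecidability comes from the leader's search. In particular, no computable bound on an optimal decision allows the leader's variables to be replaced by binary expansions.

The construction also has a consequence for bounded problems. The linear problem, by comparison, is polynomially solvable in fixed dimension [13].

**Corollary 1.** *With a general integer follower and explicit bounds on all variables, both threshold problems are NP-hard for a fixed number of variables, constraints and ratios.*

*Proof.* Given positive integers $a_1,a_2,a_3$, it is NP-complete to decide whether $a_1\chi^2+a_2\chi'=a_3$ has a solution in nonnegative integers [15]. Express this equation as a fixed system $E$ with $a_1,a_2,a_3$ as right-hand sides. In any solution, all unknowns are at most $a_1+a_2+a_3$. The leader decision in part i) can then be chosen within a fixed polynomial of this sum. Impose that bound on all variables. □

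### 5.3 Continuous upper-level variables

Continuous variables can take the place of the follower's search.

**Theorem 5.** *If the leader has both unbounded integer variables and continuous variables, then both threshold problems are undecidable, even with one binary lower-level variable.*

*Proof.* Let $e=3(n+1)$. Add to $\Sigma$ nonnegative continuous variables $\rho_0,\dots,\rho_e$ and $\sigma_0,\dots,\sigma_e$, subject to

$$\rho_0\ge\theta,\quad\rho_{j+1}\ge\lambda\rho_j,\quad\rho_e\le\tfrac98,\qquad\qquad \sigma_0\le\tfrac{10}9,\quad\sigma_{j+1}\le\lambda\sigma_j,\quad u\le\sigma_e,$$

for $0\le j<e$. These conditions imply $\theta\lambda^e\le9/8$ and $u\le10\lambda^e/9$, so $\theta u\le5/4$.

In Lemma 7 we have $\theta=1/u$, and $u/\lambda^e\to1$ as $T\to\infty$. For large $T$, the new inequalities can therefore be satisfied strictly.

Apply the construction of Theorem 4 to the enlarged system, with $y_1=y_2=0$. Part i) is unchanged. In part ii), testing $(0,0)$ still gives $r\ge0$, so $(x,\lambda)$ solves the enlarged system. Lemma 8 then applies directly. □

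## 6 Conclusions

With unbounded integer decisions for the leader, a follower with one ratio can be handled by linear arithmetic. No exact method exists for a general integer follower that maximizes the smallest of several ratios. For binary followers, the pessimistic problem has a finite algorithm, while solving the optimistic problem would make Roth's theorem effective.

Three questions remain. First, Theorem 3 does not decide the optimistic problem with an integer leader and a binary follower, and we do not know whether that problem is decidable. Second, Theorem 4 uses a fixed but large number of ratios, so the case of two ratios is open. Third, we have proved only that Algorithm 1 terminates, and its complexity is still to be determined.
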